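# Removing the Spectral-Gap Barrier in Byzantine-Resilient Learning over Geometric Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Byzantine-resilient gossip deteriorate with the spectral gap $p$ of the network. They tolerate a fraction $\delta=\mathcal O(p)$ of Byzantine neighbors, and their asymptotic error grows polynomially in $1/p$. We show that both limitations can be removed on rings, tori and random geometric networks, provided that clients know the relative positions of their neighbors. The idea is to subtract a local spatial trend before robust aggregation. This makes the aggregation error a third-order quantity, which is small enough for accelerated gossip to remain stable. The resulting algorithm, `DR-SDA`, tolerates a constant $\delta$, sends one vector per edge per round, and has the transient time $\tilde{\mathcal O}(n/p)$ of optimal attack-free methods. Its asymptotic error is $\mathcal O(\delta\zeta_{\rm loc}^2+\delta^2\zeta^2)$, where $\zeta_{\rm loc}$ and $\zeta$ measure heterogeneity between neighbors and across the network. We prove that this error is minimax optimal on rings and tori. We also prove that linear bias correction around the trimmed mean cannot replace detrending: on a long ring, every such method has error $\Omega(\zeta^2)$.

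## 1. Introduction

In decentralized learning, $n$ clients train a common model by exchanging messages with their neighbors. Some clients may be Byzantine and send arbitrary messages. The honest clients, a set $\mathcal H$ of size $n_h$, aim to solve

$$\min_{x\in\mathbb R^d} f_{\mathcal H}(x),\qquad f_{\mathcal H}(x):=\frac1{n_h}\sum_{i\in\mathcal H}f_i(x).$$

With a trusted server, a constant fraction $\delta$ of attackers can be tolerated, and the optimal asymptotic error is $\Theta(\delta\zeta^2)$ (Karimireddy et al., 2022). On a sparse network, robust gossip needs $\delta=\mathcal O(p)$ (Gaucher et al., 2025). This excludes even one attacker on a long ring of fixed degree, where $p=\Theta(n^{-2})$.

Li, Cao and Song (2026) asked whether bias correction can reduce the dependence on topology under attack, as it does without attackers. They combined Exact Diffusion with a robust aggregator, introduced *scaled dual ascent* (SDA) to control the accumulation of errors, and tested the method on $k$-rings. Their bounds still carry high powers of $1/p$ (Table 1). The underlying question remains: **can a poorly connected network be as robust as a server and as fast as an attack-free network?**

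*Table 1.* Guarantees for non-convex losses. Earlier results hold on general graphs without positional information. (†) The proof of Li et al. uses $\kappa=\mathcal O(p)$ and, in their Lemma 2, a scaling factor with $1-q=\mathcal O(\sqrt p)$.

| Method | Tolerated $\delta$ | Asymptotic error | Transient time |
|---|---|---|---|
| Attack-free (Lu & De Sa, 2021) | $0$ | $0$ | $\tilde{\mathcal O}(n/p)$ |
| ClippedGossip (He et al., 2022) | $\mathcal O(p^2)$ | $\delta\zeta^2/p^2$ | $n^3/p^4$ |
| F-RG (Gaucher et al., 2025) | $\mathcal O(p)$ | $\delta\zeta^2/p^2$ | – |
| `BRED-M` (Li et al., 2026) | $\mathcal O(p)^\dagger$ | $\delta\zeta^2/(1-q)^2$ | $\max\{n^2/p,\ n/p^2,\ \delta^2n^3/p^4\}$ |
| **`DR-SDA`, geometric networks** | **constant** | $\delta\zeta_{\rm loc}^2+\delta^2\zeta^2$ | $\tilde{\mathcal O}(n/p)$ |

**Key results.** We answer the question affirmatively for geometric networks. To move information across a large network, the honest models must have a slope across each neighborhood. A standard aggregator treats this slope as spread, and attackers can steer its output within that spread. The error then acts as a drift, which overwhelms diffusion over long distances. Removing the local trend removes the drift.

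Our contributions are as follows.

- **Higher-order aggregation.** We define the *order* of an aggregation rule. Standard rules have order one. We construct memoryless one-round rules of orders two and three.
- **Constant tolerance at the accelerated rate.** With a third-order rule, neither the tolerated $\delta$ nor the asymptotic error depends on $p$. A simpler second-order rule tolerates every $\delta<1/8$ on $k$-rings of any length.
- **The optimal asymptotic error.** On rings and tori it is $\Theta(\delta\zeta_{\rm loc}^2+\delta^2\zeta^2)$. Global heterogeneity enters only at second order in $\delta$.
- **A limit of bias correction.** With the ordinary trimmed mean, no choice of step sizes, momentum, dual scaling or number of gossip steps removes the dependence on $p$.

### 1.1. Related Work

**Byzantine-resilient decentralized learning.** He et al. (2022), Wu et al. (2023), Gaucher et al. (2025) and Li et al. (2026) bound the aggregation error by the spread of the neighbors' models. Gaucher et al. show that their spectral threshold is tight over all graphs, so some further structure is needed to pass it. Their Remark 3.6 leaves open whether specific graphs tolerate more. Peng et al. (2026) obtain topology-independent error under label poisoning, where corrupted clients follow the protocol. Our first lower-bound instance is that of Karimireddy et al. (2022).

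**Accelerated decentralized optimization.** Minibatching with accelerated gossip attains the optimal attack-free rate up to logarithms (Lu & De Sa, 2021; Yuan et al., 2022). We use this outer structure, together with the reduction from robust learning to robust averaging of Farhadkhani et al. (2023). Our inner loop cascades the scaled dual update of Li et al. It is analyzed by the small-gain method (Zames, 1966; Lessard et al., 2016).

**Geometry and redundancy.** Reliable broadcast of a single message on grids tolerates a constant local fraction of faults (Koo, 2004; Bhandari & Vaidya, 2005). Our midpoint rule is bucketing (Karimireddy et al., 2022) with buckets chosen by symmetry. Our quadratic rule uses robust local regression (Cleveland, 1979) and the standard analysis of $\ell_1$ decoding (Candès & Tao, 2005). Our cell rule is an analogue of classical replication (von Neumann, 1956).

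**Notations.** Matrices $\mathbf X\in\mathbb R^{n\times d}$ have rows $x_i$ and mean row $\bar x$, and $\bar{\mathbf X}:=\mathbf 1\bar x^\top$. The norm $\|\cdot\|$ is Euclidean or Frobenius. The letters $c,C$ denote positive absolute constants, and $c_D,C_D$ depend only on $D$.

## 2. Preliminaries

**Problem statement.** In each synchronous round, a client may draw one stochastic gradient and send one vector in $\mathbb R^d$ to its neighbors. The set $\mathcal B=[n]\setminus\mathcal H$ is fixed and unknown. Attackers know everything except future samples, and may send different vectors to different neighbors.

The mixing matrix $\mathbf W$ is symmetric and doubly stochastic on all $n$ clients. Let $\boldsymbol\Lambda:=(\mathbf I-\mathbf W)/2$, whose spectrum lies in $[0,1]$, and let $p$ be its smallest nonzero eigenvalue. Then

$$\textstyle\sum_{i,j}w_{ij}\|x_i-x_j\|^2=4\|\boldsymbol\Lambda^{1/2}\mathbf X\|^2.\tag{1}$$

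**Networks.** We consider two families.

- A **$k$-torus** has client set $\mathbb Z_N^D$ with $N\ge 2k+1$. Let $S=\{-k,\dots,k\}^D\setminus\{0\}$ and $m=|S|$, and set $w_{i,i+s}=1/m$ for $s\in S$. Each client knows the offset $s$ of each neighbor. The case $D=1$ is the **$k$-ring**. By (7) below, $p=\Theta(k^2/N^2)$.
- A **cell network** partitions the clients into cells, which are the vertices of an arbitrary connected graph of maximum degree $d_c$. Clients in equal or adjacent cells are linked and know each other's cells. Between adjacent cells $V\ne V'$ we set $w_{ij}=1/((d_c+1)\max\{|V|,|V'|\})$. On $V\times V$, the weight is the constant that makes the rows sum to one.

A random geometric graph on $[0,1]^D$ with radius $\varrho\in[C_D(\log n/n)^{1/D},1]$ contains a cell network with high probability. Cubes of side about $\varrho/\sqrt{D+3}$ serve as cells. They have comparable populations and form a grid, so $p=\Theta(\varrho^2)$ for fixed $D$.

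**Assumption 1** (Locally bounded attackers). *Let $1/n\le\delta\le1/4$. At most a fraction $\delta$ of every neighborhood of the torus, or of every cell, is Byzantine.*

In both cases $\sum_{j\in\mathcal B}w_{ij}\le\delta$ for all $i$, and hence $|\mathcal B|\le\delta n$.

**Robust aggregation.** Given $m$ vectors and $\delta<1/2$, the trimmed mean $\mathrm{TM}_\delta$ discards the $b=\lfloor\delta m\rfloor$ largest and $b$ smallest values in each coordinate and averages the rest. If a list $z'$ differs from a list $z$ in at most $b$ entries, then

$$\|\mathrm{TM}_\delta(z')-\bar z\|^2\le\frac{\kappa(\delta)}m\sum_j\|z_j-\bar z\|^2,\qquad\kappa(\delta):=\frac{2\delta}{1-2\delta}.\tag{2}$$

Indeed, each order statistic moves by at most $b$ ranks. In each coordinate, the output therefore lies between the means of the $m-2b$ smallest and the $m-2b$ largest entries of $z$. Both means satisfy (2) by the Cauchy–Schwarz inequality.

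## 3. Methodology

### 3.1. Higher-Order Aggregation

An aggregation rule lets each honest client $i$ form an estimate $\hat x_i$ of $(\mathbf{WX})_i$ from one round of messages. Then $y_i:=(x_i-\hat x_i)/2$ estimates $(\boldsymbol\Lambda\mathbf X)_i$.

**Definition 1** (Order). *A rule has order $r$ with constant $\alpha$ if the following holds for every $\mathbf X\in\mathbb R^{n\times d}$. Whenever each honest client $j$ sends $x_j$ and the attackers send anything,*

$$\textstyle\sum_{i\in\mathcal H}\|y_i-(\boldsymbol\Lambda\mathbf X)_i\|^2\le\alpha^2\|\boldsymbol\Lambda^{r/2}\mathbf X\|^2.\tag{3}$$

The rule never sees the rows of $\mathbf X$ indexed by $\mathcal B$, so the analysis may choose them freely.

By (1) and (2), the ordinary trimmed mean on a torus has order one. Each further order shrinks the error bound on the slowest mode by a factor $\sqrt p$. We use three rules, writing $z'_s$ for the message that $i$ receives from $i+s$.

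- **Midpoint rule (tori).** Apply $\mathrm{TM}_{2\delta}$ to the $m/2$ midpoints $(z'_s+z'_{-s})/2$.
- **Quadratic rule (tori).** In each coordinate, find a polynomial $\hat v$ of degree at most two that minimizes $\sum_{s\in S}|z'_s-\hat v(s)|$. This is a linear program. Output $\hat x_i=\frac1m\sum_s\hat v(s)+\mathrm{TM}_\delta(z'-\hat v)$.
- **Cell rule (cell networks).** Apply $\mathrm{TM}_\delta$ separately to the messages of each cell $V$, counting $x_i$ in the cell of $i$. Combine the results with weights $\sum_{j\in V}w_{ij}$.

Lemma 1 shows that the first rule has order two and the others have order three, all with $\alpha^2=\mathcal O(\delta)$.

### 3.2. Cascaded Scaled Dual Ascent

To average vectors $a_i$, each client transmits $a_i$ minus a dual correction. With a second-order rule, the correction is one scaled accumulator of the estimates $y_i$. With a third-order rule, we feed it into a second accumulator, which gives acceleration. For a rule of order $r\in\{2,3\}$ with $\gamma>0$ below, set

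$$\gamma=1-(2^{r-1}-1)\alpha,\quad \mu=\frac{\gamma p}4,\quad q=1-\mu^{\frac1{r-1}},\quad T=\Big\lceil\frac{8\log(1/\mu)}{1-q}\Big\rceil,\quad J=\Big\lceil\log_4\frac{24n}{p\alpha^2}\Big\rceil.\tag{4}$$

The condition $\gamma>0$ means $\alpha<1$ for $r=2$ and $\alpha<1/3$ for $r=3$. Neither involves $p$.

### 3.3. The DR-SDA Algorithm

**Algorithm 1** `DR-SDA` (detrended robust SDA), at honest client $i$

1. Start from the common model $x_i^0=x^0$.
2. For $\tau=0,\dots,M-1$:
   - Average $B$ stochastic gradients at $x_i^\tau$ to get $g_i$, and set $a_i=x_i^\tau-g_i/L$.
   - Repeat the following *pass* $J$ times.
     - Set $u_i^0=v_i^0=0$ and $z_i^0=a_i$.
     - For $t=0,\dots,T-1$, send $z_i^t$, obtain $y_i^t$ from the rule, and update
       $$u_i^{t+1}=q(u_i^t+y_i^t),\quad v_i^{t+1}=\mathbb 1_{\{r=3\}}\,q(v_i^t+u_i^t+y_i^t),\quad z_i^{t+1}=a_i-u_i^{t+1}-v_i^{t+1}.$$
     - Replace $a_i$ by $\sum_{t=0}^Tq^{-t}z_i^t\big/\sum_{t=0}^Tq^{-t}$.
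   - Set $x_i^{\tau+1}=a_i$.
3. Output $x_i^{\rm out}=x_i^\tau$, with $\tau$ uniform on $\{0,\dots,M\}$.

A budget of $K$ rounds allows $M=\lfloor K/(B+JT)\rfloor$ outer steps.

## 4. Theoretical Analysis

### 4.1. Assumptions

**Assumption 2** (Smoothness). *Each honest $f_i$ is $L$-smooth, and $f_{\mathcal H}(x^0)-\inf f_{\mathcal H}\le\Delta_0$.*

**Assumption 3** (Bounded variance). *Given the past, honest stochastic gradients are independent and unbiased, with variance at most $\sigma^2$.*

**Assumption 4** (Gradient dissimilarity). *For all $x$,*

$$\frac1{n_h}\sum_{i\in\mathcal H}\|\nabla f_i(x)-\nabla f_{\mathcal H}(x)\|^2\le\zeta^2,\qquad\frac1{n_h}\sum_{i,j\in\mathcal H}w_{ij}\|\nabla f_i(x)-\nabla f_j(x)\|^2\le\zeta_{\rm loc}^2.$$

Li et al. (2026) also bound both global and neighborhood dissimilarity, using one constant for the two. Our second condition is no extra restriction, since the first implies it with $\zeta_{\rm loc}=2\zeta$.

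### 4.2. Convergence Results

Let $\varepsilon_K:=\max_{i\in\mathcal H}\mathbb E\|\nabla f_{\mathcal H}(x_i^{\rm out})\|^2$. This criterion concerns every honest client's own model.

**Theorem 1** (Convergence of `DR-SDA`). *Suppose Assumptions 1–4 hold. Use the quadratic rule on a $k$-torus with $\delta\le c_D$, or the cell rule on a cell network with $\delta\le1/40$. With $r=3$ and a suitable batch size $B$, for every $K\ge1$,*

$$\varepsilon_K=\underbrace{\mathcal O\Bigg(\sqrt{\frac{L\Delta_0\sigma^2(\delta+1/n)}K}\Bigg)}_{\text{statistical term}}+\underbrace{\mathcal O\bigg(\frac{L\Delta_0\log^2n}{K\sqrt p}\bigg)}_{\text{topology term}}+\underbrace{\mathcal O\big(\delta\zeta_{\rm loc}^2+\delta^2\zeta^2\big)}_{\text{asymptotic error}}.$$

*The hidden constants depend only on $D$ for tori and are absolute for cell networks.*

**Remark 1.** The statistical term is that of server-based robust learning (Karimireddy et al., 2022). Up to logarithms, the topology term matches the attack-free lower bound of Lu & De Sa (2021) and Yuan et al. (2022), which is proved for zero-respecting methods under unrestricted heterogeneity. The asymptotic error is always $\mathcal O(\delta\zeta^2)$, and is smaller when neighbors hold similar data.

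**Corollary 1** (Transient time). *In Theorem 1, the topology term is $\mathcal O(\sqrt{L\Delta_0\sigma^2/(nK)})$ once $K\ge(L\Delta_0/\sigma^2)\,n\log^4n/p$.*

The constant $c_D$ from our proof is small. The midpoint rule gives up acceleration in return for a much larger tolerance.

**Theorem 2** (Midpoint rule). *Suppose Assumptions 1–4 hold. Use the midpoint rule with $r=2$, on a $k$-ring with $\delta<1/8$ or on a $k$-torus of any dimension with $\delta\le c$. For a suitable $B$,*

$$\varepsilon_K=\mathcal O\Bigg(\sqrt{\frac{L\Delta_0\sigma^2(\delta+1/n)}K}+\frac{L\Delta_0\log^2n}{Kp}+\delta\zeta^2\Bigg).$$

*The hidden constant depends only on $1/8-\delta$ in the first case and is absolute in the second.*

For example, a $5$-ring of arbitrarily large size tolerates an attacker at every eleventh position.

**Theorem 3** (Optimality of the asymptotic error). *Consider a $k$-torus with $1/m\le\delta\le1/4$, and let $p\zeta^2\le\zeta_{\rm loc}^2\le\zeta^2$. For every algorithm, even with unlimited communication, there are an attack and an instance satisfying Assumptions 1–4 with $L=1$, $\sigma=0$ and $\Delta_0=\zeta^2$ such that*

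$$\max_{i\in\mathcal H}\mathbb E\|\nabla f_{\mathcal H}(x_i^{\rm out})\|^2\ge c_D\big(\delta\zeta_{\rm loc}^2+\delta^2\zeta^2\big).$$

### 4.3. The Limit of Linear Bias Correction

Call a method *linear* if each client starts from $0$ and builds a list of vectors by three operations:

- forming a linear combination of earlier entries;
- evaluating its gradient at an earlier entry;
- transmitting an earlier entry and taking the ordinary trimmed mean over itself and its neighbors.

The sequence of operations and the coefficients may depend on all problem parameters, but not on the client or the data. The output is an entry of the list. This class contains the trimmed-mean versions of DSGD, EXTRA, Exact Diffusion, gradient tracking, Chebyshev gossip, `BRED` and `BRED-M`.

**Theorem 4.** *Let $\ell\ge5$ divide both $2k+1$ and $n$, with $n\ge4(2k+1)$. On the $k$-ring, let every $\ell$-th client be Byzantine. Put $b=(2k+1)/\ell$ and $\delta=b/(2k)$, and trim $b$ values on each side. For every linear method, of any length, there are an attack and an instance with $L=1$, $\sigma=0$, $\Delta_0=\zeta^2$ and $\zeta_{\rm loc}^2\le Cp\zeta^2$ such that*

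$$\frac1{n_h}\sum_{i\in\mathcal H}\|\nabla f_{\mathcal H}(x_i^{\rm out})\|^2\ge c\,\zeta^2\min\{1,\delta^2/p\}.$$

**Remark 2.** Let $\delta$ be small and $p\le\delta^2$. On this class of instances every linear method has worst-case error $\Omega(\zeta^2)$, the same order as training alone. The asymptotic error of `DR-SDA` on the same class is $\mathcal O(\delta^2\zeta^2)$.

## 5. Conclusion

On geometric networks, the spectral gap limits the speed of learning but not its robustness. Detrended aggregation gives constant tolerance at the accelerated rate, and its asymptotic error is optimal on rings and tori.

The results require positional information, and we have not tested the rules experimentally. It remains open whether the logarithms can be removed, what the largest tolerance compatible with acceleration is, and whether higher-order rules can be learned under attack when positions are unknown.

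## References

- Bhandari, V. and Vaidya, N. On reliable broadcast in a radio network. PODC, 2005.
- Candès, E. and Tao, T. Decoding by linear programming. IEEE Trans. Inf. Theory, 2005.
- Cleveland, W. Robust locally weighted regression and smoothing scatterplots. JASA, 1979.
- Farhadkhani, S. et al. Robust collaborative learning with linear gradient overhead. ICML, 2023.
- Gaucher, R., Dieuleveut, A. and Hendrikx, H. Unified breakdown analysis for Byzantine robust gossip. ICML, 2025.
- He, L., Karimireddy, S. P. and Jaggi, M. Byzantine-robust decentralized learning via ClippedGossip. arXiv:2202.01545, 2022.
- Karimireddy, S. P., He, L. and Jaggi, M. Byzantine-robust learning on heterogeneous datasets via bucketing. ICLR, 2022.
- Koo, C.-Y. Broadcast in radio networks tolerating Byzantine adversarial behavior. PODC, 2004.
- Lessard, L., Recht, B. and Packard, A. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim., 2016.
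- Li, Y., Cao, X. and Song, S. Improving the robustness-utility trade-off in decentralized learning over sparse networks. ICML, 2026.
- Lu, Y. and De Sa, C. Optimal complexity in decentralized training. ICML, 2021.
- Peng, J., Li, W., Vlaski, S. and Ling, Q. Topology-independent robustness of the weighted mean under label poisoning attacks in heterogeneous decentralized learning. arXiv:2601.02682, 2026.
- von Neumann, J. Probabilistic logics and the synthesis of reliable organisms from unreliable components. Automata Studies, 1956.
- Wu, Z., Chen, T. and Ling, Q. Byzantine-resilient decentralized stochastic optimization with robust aggregation rules. IEEE Trans. Signal Process., 2023.
- Yuan, K. et al. Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization. NeurIPS, 2022.
- Zames, G. On the input-output stability of time-varying nonlinear feedback systems. IEEE Trans. Autom. Control, 1966.

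## Organization

Appendix A proves Theorems 1 and 2. Appendix B proves Theorems 3 and 4.

## A. Convergence Analysis: Proof of Theorems 1 and 2

### A.1. Proof Outline

In the analysis we place a *virtual client* at each Byzantine position. It runs Algorithm 1 with exact gradients of a virtual loss and with the exact value $y_i^t=(\boldsymbol\Lambda\mathbf Z^t)_i$. Honest clients never receive its state. Since (3) holds for every choice of the Byzantine rows, the errors $\boldsymbol\Xi^t:=\mathbf Y^t-\boldsymbol\Lambda\mathbf Z^t$ satisfy

$$\|\boldsymbol\Xi^t\|\le\alpha\|\boldsymbol\Lambda^{r/2}\mathbf Z^t\|\tag{5}$$

under every attack. The proof rests on three lemmas.

**Aggregation error.**

**Lemma 1.**

1. *For $\delta<1/4$, the midpoint rule has order two, with $\alpha^2=C\kappa(2\delta)$ on tori and $\alpha^2=4\delta/(1-4\delta)$ on rings.*
2. *For $\delta\le c_D$, the quadratic rule has order three with $\alpha^2=C_D\delta$.*
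3. *The cell rule has order three with $\alpha^2=4\delta/(1-2\delta)$.*

**Virtual losses.** Define $f_i$ for $i\in\mathcal B$ by the linear system $f_i=\sum_jw_{ij}f_j$, $i\in\mathcal B$.

**Lemma 2.** *The virtual losses are well defined and $L$-smooth. Fix $x$, and let $\mathbf G$ have rows $g_i=\nabla f_i(x)-\nabla f_{\mathcal H}(x)$ for $i\in[n]$. Then $\|\bar g\|\le2\delta\zeta$ and $\|\mathbf G\|^2\le2n\zeta^2$. Under the conditions of Theorem 1, also $\|\boldsymbol\Lambda^{1/2}\mathbf G\|^2\le n\zeta_{\rm loc}^2$.*

**Consensus error and drift.** Define the seminorm $R(\mathbf A):=\|\boldsymbol\Lambda^{r/2-1}(\mathbf A-\bar{\mathbf A})\|$. It satisfies $R(\mathbf A)\le\|\mathbf A-\bar{\mathbf A}\|\le R(\mathbf A)/\sqrt p$.

**Lemma 3.** *Suppose (5) holds and $\gamma>0$. If one pass maps $\mathbf A$ to $\mathbf A^+$, then*

$$R(\mathbf A^+)\le\tfrac12R(\mathbf A),\qquad\|\bar{\mathbf A}^+-\bar{\mathbf A}\|\le\frac{8\alpha}\gamma R(\mathbf A).$$

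### A.2. Proof of Theorems 1 and 2

By Lemma 1, in each case $\alpha^2=\Theta(\delta)$ and $\gamma$ is bounded below by a positive constant. Put $\rho^2=\zeta_{\rm loc}^2$ for Theorem 1 and $\rho^2=2\zeta^2$ for Theorem 2. Lemma 2 gives $R(\mathbf G)\le\sqrt n\rho$ at every $x$.

Let $V=\rho^2+\sigma^2/B$ and $\eta^2=4^{-J}/p\le\alpha^2/(24n)$. Let $\mathbf A^\tau$ be the input to the first pass of step $\tau$. Applying Lemma 3 $J$ times gives

$$\|\mathbf X^{\tau+1}-\bar{\mathbf X}^{\tau+1}\|\le\eta R(\mathbf A^\tau),\qquad\|\bar x^{\tau+1}-\bar a^\tau\|\le\frac{16\alpha}{\gamma\sqrt n}R(\mathbf A^\tau).\tag{6}$$

*Consensus.* Let $\mathbf N^\tau$ be the matrix of minibatch noise, and let $e_\tau=\mathbb E\|\mathbf X^\tau-\bar{\mathbf X}^\tau\|^2/n$. Comparing each gradient with its value at $\bar x^\tau$ gives

$$R(\mathbf A^\tau)\le2\|\mathbf X^\tau-\bar{\mathbf X}^\tau\|+\big(\sqrt n\rho+\|\mathbf N^\tau\|\big)/L.$$

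Hence $\mathbb ER(\mathbf A^\tau)^2/n\le12e_\tau+3V/L^2$. Since $e_0=0$ and $\eta^2\le1/24$, induction with (6) gives

$$e_\tau\le6\eta^2V/L^2,\qquad\mathbb ER(\mathbf A^\tau)^2/n\le6V/L^2.$$

*Descent.* Write $\bar x^{\tau+1}=\bar x^\tau-(\nabla f_{\mathcal H}(\bar x^\tau)+h^\tau)/L$, where

$$h^\tau=\frac1n\sum_i\big(\nabla f_i(x_i^\tau)-\nabla f_i(\bar x^\tau)\big)+\bar g+\frac1n(\mathbf N^\tau)^\top\mathbf 1-L(\bar x^{\tau+1}-\bar a^\tau)$$

and $\bar g$ is that of Lemma 2 at $x=\bar x^\tau$. Bounding the four terms separately,

$$\mathbb E\|h^\tau\|^2\le4\Big(6\eta^2V+4\delta^2\zeta^2+\frac{\sigma^2}{nB}+\frac{1536\,\alpha^2V}{\gamma^2}\Big)=\mathcal O\Big(\frac{\sigma^2(\delta+1/n)}B+\delta\rho^2+\delta^2\zeta^2\Big).$$

Smoothness gives $\|\nabla f_{\mathcal H}(\bar x^\tau)\|^2\le2L(f_{\mathcal H}(\bar x^\tau)-f_{\mathcal H}(\bar x^{\tau+1}))+\|h^\tau\|^2$ for $\tau<M$. It also gives $\|\nabla f_{\mathcal H}(\bar x^M)\|^2\le2L(f_{\mathcal H}(\bar x^M)-\inf f_{\mathcal H})$. For each client, $L^2\mathbb E\|x_i^\tau-\bar x^\tau\|^2\le L^2ne_\tau\le\alpha^2V/4$.

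Summing over $\tau$ and using $M+1\ge K/(B+JT)$, we obtain

$$\varepsilon_K=\mathcal O\Big(\frac{L\Delta_0(B+JT)}K+\frac{\sigma^2(\delta+1/n)}B+\delta\rho^2+\delta^2\zeta^2\Big).$$

Choose $B=1+\big\lfloor\sqrt{K\sigma^2(\delta+1/n)/(L\Delta_0)}\big\rfloor$. On both families $p\ge n^{-C}$, and $\delta\ge1/n$, so $JT=\mathcal O(p^{-1/(r-1)}\log^2n)$. Both theorems follow. $\square$

### A.3. Proof of the Supporting Lemmas

**Fourier symbols.** A translation-invariant quadratic form on $\mathbb Z_N^D$ is diagonalized by the characters $j\mapsto e^{\mathrm i\theta\cdot j}$, with $\theta\in(2\pi/N)\mathbb Z^D\cap(-\pi,\pi]^D$. Two such forms can therefore be compared through their eigenvalues, or symbols. With $s$ uniform on $S$, the symbol of $\boldsymbol\Lambda$ is $\lambda(\theta)=\frac12\mathbb E_s(1-\cos\theta\cdot s)$. We claim that

$$c\min\{1,k^2\|\theta\|^2\}\le\lambda(\theta)\le k^2\|\theta\|^2/4.\tag{7}$$

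The upper bound follows from $1-\cos t\le t^2/2$. For the lower bound, let

$$\chi(t)=\frac1{2k+1}\sum_{|s|\le k}\cos st=\frac{\sin((2k+1)t/2)}{(2k+1)\sin(t/2)}.$$

For $|t|\le2\pi/(2k+1)$ we have $0\le\chi(t)\le1-2k^2t^2/(3\pi^2)$. For the remaining $|t|\le\pi$ we have $|\chi(t)|\le1/2$. Thus $|\chi(t)|\le\exp(-c\min\{1,k^2t^2\})$. The claim follows because $2\lambda(\theta)\ge1-\prod_{a=1}^D\chi(\theta_a)$.

#### A.3.1. Proof of Lemma 1

**Midpoint rule.** The true midpoints $(x_{i+s}+x_{i-s})/2$ have mean $(\mathbf{WX})_i$, and at most a fraction $2\delta$ of them is altered. Their variance, summed over all $i$, is a form with symbol $\mathrm{Var}_s(\cos\theta\cdot s)$. By (2), the rule has order two with

$$\alpha^2=\kappa(2\delta)\max_{\theta\neq0}\frac{\mathrm{Var}_s(\cos\theta\cdot s)}{4\lambda(\theta)^2}.$$

The set $S$ is invariant under sign changes of coordinates, so $\mathbb E_s(\theta\cdot s)^4\le3k^4\|\theta\|^4$. The variance is therefore at most $\min\{1,k^4\|\theta\|^4\}$, and (7) bounds the maximum by an absolute constant.

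On the ring we must show that the maximum is at most $1$. Let $\phi=|\theta|/2\in(0,\pi/2]$, let $s$ be uniform on $\{1,\dots,k\}$, and put $a_s=\sin^2s\phi$ and $y=2\mathbb E\cos2s\phi$. The claim is

$$\mathbb Ea_s^2\le2(\mathbb Ea_s)^2,\qquad\text{equivalently}\qquad\mathbb E\cos4s\phi\le(1-y)^2.\tag{8}$$

If $y\le0$, then $\mathbb Ea_s\ge1/2$, and (8) follows from $a_s^2\le a_s$. So let $y>0$, and put $\nu=2k+1$. Then $U:=\sin\nu\phi/\sin\phi=1+ky$ exceeds $1$, so $\phi<\pi/2$. Let $U':=\cos\nu\phi/\cos\phi$. The identity $U^2\sin^2\phi+U'^2\cos^2\phi=1$ gives $|U'|\le1$, and therefore

$$\mathbb E\cos4s\phi=\frac{UU'-1}{2k}\le\frac y2.$$

This proves (8) for $y\le1/2$.

If $y>1/2$, then $\nu/4<U\le\pi/(2\phi)$, so $\nu\phi<2\pi$. Since $U>0$, in fact $\nu\phi<\pi$. If $\nu\phi\ge\pi/2$, then $U'\le0$ and (8) holds.

Finally, if $\nu\phi<\pi/2$, then $a_s$ increases and $a_s/s^2$ decreases in $s$. Put $\beta=\mathbb Ea_s/\mathbb Es^2$. The sequence $a_s-\beta s^2$ has mean zero and changes sign at most once, from positive to negative, while $a_s+\beta s^2$ increases. Hence $\mathbb E(a_s^2-\beta^2s^4)\le0$, and

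$$\frac{\mathbb Ea_s^2}{(\mathbb Ea_s)^2}\le\frac{\mathbb Es^4}{(\mathbb Es^2)^2}=\frac{6(3k^2+3k-1)}{5(k+1)(2k+1)}\le\frac95.$$

**Quadratic rule.** Squared errors add over coordinates, so take $d=1$. Let $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ refer to the uniform probability measure on $S$.

There is a constant $\Gamma=\Gamma(D)\ge1$ such that $\|v\|_\infty\le\Gamma\|v\|_1$ for all $k$ and all polynomials $v$ of degree at most two. For fixed $k$, the ratio is at most $m$. As $k\to\infty$, write $v(s)=P(s/k)$. The two norms converge to the maximum and the mean of $|P|$ on $[-1,1]^D$, uniformly over unit coefficient vectors. Equivalence of norms in finite dimension gives $\Gamma$.

Assume $\delta\le1/(4\Gamma)$, and fix an honest $i$. Let $z_s=x_{i+s}$, and let $E$ be the set of offsets where $z'\ne z$. Let $v^*$ be the least-squares fit of $z$ by a polynomial of degree at most two. Put $e=z-v^*$ and $w=\hat v-v^*$.

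Since $\|z'-\hat v\|_1\le\|z'-v^*\|_1$, the triangle inequality gives

$$\textstyle\sum_{s\notin E}|w(s)|-\sum_{s\in E}|w(s)|\le2\sum_{s\notin E}|e_s|.$$

Thus $(1-2\delta\Gamma)\|w\|_1\le2\|e\|_1$, and so $\|w\|_2^2\le\Gamma\|w\|_1^2\le16\Gamma\|e\|_2^2$. By orthogonality, $\|z-\hat v\|_2^2\le17\Gamma\|e\|_2^2$. Applying (2) to the list $z-\hat v$ gives

$$|\hat x_i-(\mathbf{WX})_i|^2\le17\,\Gamma\kappa(\delta)\|e\|_2^2.$$

The sum of $\|e\|_2^2$ over all $i\in[n]$ is a translation-invariant form. Its symbol is the squared distance from $s\mapsto e^{\mathrm i\theta\cdot s}$ to the polynomials of degree at most two. By Taylor's theorem and (7), this is at most $\min\{1,D^3k^6\|\theta\|^6\}\le C_D\lambda(\theta)^3$.

**Cell rule.** Let $\boldsymbol\Pi$ average within cells. By Jensen's inequality, (2), and the column sums of $\mathbf W$,

$$\textstyle\sum_{i\in\mathcal H}\|\hat x_i-(\mathbf{WX})_i\|^2\le\kappa(\delta)\|(\mathbf I-\boldsymbol\Pi)\mathbf X\|^2.$$

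Since $\mathbf W=\boldsymbol\Pi\mathbf W\boldsymbol\Pi$, the matrix $\boldsymbol\Lambda$ acts as $1/2$ on the range of $\mathbf I-\boldsymbol\Pi$. The right side is therefore at most $8\kappa(\delta)\|\boldsymbol\Lambda^{3/2}\mathbf X\|^2$. Passing from $\hat x_i$ to $y_i$ divides this by four. $\square$

#### A.3.2. Proof of Lemma 2

The rows of $\mathbf W_{\mathcal{BB}}$ sum to at most $\delta<1$. The system therefore has the unique solution $f_i=\sum_{j\in\mathcal H}P_{ij}f_j$, where $\mathbf P=(\mathbf I-\mathbf W_{\mathcal{BB}})^{-1}\mathbf W_{\mathcal{BH}}$. This matrix is nonnegative with unit row sums, which gives smoothness.

By symmetry of $\mathbf W$, the column sums $c_j$ of $\mathbf P$ are the entries of $\mathbf W_{\mathcal{HB}}(\mathbf I-\mathbf W_{\mathcal{BB}})^{-1}\mathbf 1$. So $c_j\le\delta/(1-\delta)\le2\delta$. The honest rows of $\mathbf G$ sum to zero, and hence

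$$\|\bar g\|=\frac1n\Big\|\sum_{j\in\mathcal H}c_jg_j\Big\|\le2\delta\zeta,\qquad\|\mathbf G\|^2\le\sum_{j\in\mathcal H}(1+c_j)\|g_j\|^2\le2n\zeta^2.$$

Let $\mathcal E=\|\boldsymbol\Lambda^{1/2}\mathbf G\|^2$ and $\mathrm{Var}_i=\sum_jw_{ij}\|g_j-(\mathbf{WG})_i\|^2$. Since $g_i=(\mathbf{WG})_i$ on $\mathcal B$, identity (1) gives

$$\textstyle4\mathcal E\le n\zeta_{\rm loc}^2+2\sum_{i\in\mathcal B}\mathrm{Var}_i.$$

It suffices to show that $\sum_{i\in\mathcal B}\mathrm{Var}_i\le\mathcal E$.

On a cell network, $\mathrm{Var}_i$ is constant on each cell. The sum is then at most $\delta\sum_{i\in[n]}\mathrm{Var}_i\le4\delta\mathcal E\le\mathcal E$.

On a torus, let $V_j=\frac1m\sum_{\|s\|_\infty\le2k}\|g_{j+s}-g_j\|^2$. Then $\mathrm{Var}_i\le V_j$ for every neighbor $j$ of $i$, so

$$\textstyle\sum_{i\in\mathcal B}\mathrm{Var}_i\le\sum_{i\in\mathcal B}\sum_jw_{ij}V_j\le\delta\sum_jV_j.$$

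The form $\sum_jV_j$ has symbol at most $C_D\min\{1,k^2\|\theta\|^2\}$. By (7), it is at most $C_D\mathcal E$. Taking $\delta\le c_D$ finishes the proof. $\square$

#### A.3.3. Proof of Lemma 3

**Step 1: transfer functions.** Extend the recursion beyond time $T$ with $\boldsymbol\Xi^t=0$ for $t\ge T$, and write $\mathbf Z(\omega)=\sum_t\mathbf Z^t\omega^t$. Let $w=q\omega$ and $\psi(w)=(1-w)^{r-1}$.

The first accumulator multiplies $\mathbf Y(\omega)$ by $w/(1-w)$. The second, when present, multiplies it by $w/(1-w)^2$. In both cases,

$$\mathbf Z=\frac{\mathbf A}{1-\omega}-\Big(\frac1\psi-1\Big)(\boldsymbol\Lambda\mathbf Z+\boldsymbol\Xi).$$

Along an eigenvector of $\boldsymbol\Lambda$ with eigenvalue $\lambda$, this reads

$$Z_\lambda=\frac{F_\lambda(w)}{1-\omega}A_\lambda-\frac{1-\psi(w)}{E_\lambda(w)}\Xi_\lambda,\qquad E_\lambda:=\lambda+(1-\lambda)\psi,\quad F_\lambda:=\frac\psi{E_\lambda}.\tag{9}$$

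**Step 2: the key estimate.** For $\lambda\in(0,1]$ and $|w|\le1$,

$$|E_\lambda(w)|\ge\lambda^{r/2},\qquad|1-\psi(w)|\le2^{r-1}-1,\qquad|\psi(w)|\le4.\tag{10}$$

Only the first bound needs proof. For $r=2$ it holds because $E_\lambda=1-(1-\lambda)w$. For $r=3$ and $|w|=1$, put $\xi=|1-w|^2$. Then $\psi=-\xi w$ and $\operatorname{Re}w=1-\xi/2$, so

$$|E_\lambda(w)|^2=(1-\lambda)(\xi-\lambda)^2+\lambda^3\ge\lambda^3.$$

For $\lambda<1$, the zeros of $E_\lambda$ are $1\pm\mathrm i\sqrt{\lambda/(1-\lambda)}$, which lie outside the closed unit disc, and $E_1=1$. The maximum principle for $1/E_\lambda$ extends the bound to the disc. The term $\lambda^3$ is the reason that order three suffices for acceleration.

**Step 3: a weighted norm.** Let $Q=\sum_{t=0}^Tq^{-t}$ and $\|\mathbf V\|_*^2=Q^{-1}\sum_{t=0}^Tq^{-t}\|\mathbf V^t\|^2$. By (4), $\sqrt Q\ge e^{(1-q)T/2}\ge\mu^{-4}$.

Suppose that $H$ is analytic on the closed disc $|\omega|\le q^{-1/2}$ and bounded by $h$ on its boundary. Parseval's identity on that circle has two consequences:

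- The coefficient sequence of $H$ has $*$-norm at most $h/\sqrt Q$.
- Multiplication by $H$ increases $*$-norms by a factor of at most $h$. To see this, truncate the input after time $T$, which does not change the output up to time $T$.

**Step 4: contraction.** Let $\lambda\ge p$, and split

$$\frac{F_\lambda(q\omega)}{1-\omega}=\frac{F_\lambda(q)}{1-\omega}+\frac{F_\lambda(q\omega)-F_\lambda(q)}{1-\omega}.$$

The first part is a constant sequence. Its value is $F_\lambda(q)\le\mu/\lambda$, because $\psi(q)=\mu$. The second part is analytic on the disc of Step 3. On the boundary, $|1-\omega|\ge(1-q)/2$, so (10) bounds it by $16\lambda^{-r/2}/(1-q)$.

Using $1-q\ge\mu$ and $4\mu\le p$, we get

$$\lambda^{r/2}\Big\|\frac{F_\lambda(q\omega)}{1-\omega}\Big\|_*\le\mu\lambda^{r/2-1}+16\mu^3\le2\mu\lambda^{r/2-1}.$$

Let $\mathcal N=\|\boldsymbol\Lambda^{r/2}\mathbf Z\|_*$. Combining the eigenvectors in (9), and using (10) and (5),

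$$\mathcal N\le2\mu R(\mathbf A)+(2^{r-1}-1)\|\boldsymbol\Xi\|_*\le2\mu R(\mathbf A)+(1-\gamma)\mathcal N.$$

Hence $\mathcal N\le2\mu R(\mathbf A)/\gamma=pR(\mathbf A)/2$. The output $\mathbf A^+$ is the average of the $\mathbf Z^t$ with the weights that define $\|\cdot\|_*$. By Jensen's inequality,

$$R(\mathbf A^+)\le\|\boldsymbol\Lambda^{r/2}\mathbf A^+\|/p\le\mathcal N/p\le R(\mathbf A)/2.$$

**Step 5: drift.** For $\lambda=0$, equation (9) shows that the sequence $\bar{\mathbf Z}^t-\bar{\mathbf A}$ is obtained by multiplying $\bar{\boldsymbol\Xi}$ by $1-1/\psi$. The series of $1/\psi$ has nonnegative coefficients. For $|w|=\sqrt q$, this gives $|1-1/\psi|\le(1-\sqrt q)^{1-r}\le4/\mu$. Therefore

$$\|\bar{\mathbf A}^+-\bar{\mathbf A}\|\le\frac4\mu\,\alpha\mathcal N\le\frac{8\alpha}\gamma R(\mathbf A).\qquad\square$$

## B. Lower Bounds: Proof of Theorems 3 and 4

Both proofs use $d=1$, $x^0=0$ and $f_i(x)=\frac12(x-a_i)^2$. Then $\nabla f_{\mathcal H}(x)=x-\bar a_{\mathcal H}$, where $\bar a_{\mathcal H}$ is the honest mean.

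### B.1. Proof of Theorem 3

Fix $a\in\mathbb R^n$ and a set $\mathcal B$ allowed by Assumption 1. We compare two executions. In the first, every client is honest. In the second, the clients in $\mathcal B$ are Byzantine but follow the protocol with the same losses.

A client outside $\mathcal B$ has the same output distribution in both. Its error is therefore at least $(\bar a-\bar a_{\mathcal H})^2/4$ in one of them. Since $n\le2n_h$, both executions satisfy Assumption 4 provided that

$$\textstyle\frac1n\sum_i(a_i-\bar a)^2\le\zeta^2/2,\qquad\frac1n\sum_{i,j}w_{ij}(a_i-a_j)^2\le\zeta_{\rm loc}^2/2.\tag{11}$$

Let $u=\lfloor(\delta m)^{1/D}\rfloor\ge1$ and $\ell=\lceil(2k+1)/u\rceil$, and put $\mathcal B_0=\{0,\ell,\dots,(\lfloor N/\ell\rfloor-1)\ell\}^D$. Every neighborhood contains at most $u^D\le\delta m$ points of $\mathcal B_0$. The density $\beta=|\mathcal B_0|/n$ satisfies $c_D\delta\le(2\ell)^{-D}\le\beta\le\delta$.

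*Local term.* Take $\mathcal B=\mathcal B_0$. Let $a_i=\zeta_{\rm loc}/(2\sqrt\delta)$ on $\mathcal B_0$ and $a_i=0$ elsewhere. Then (11) holds, and

$$\bar a-\bar a_{\mathcal H}=\frac{\beta\zeta_{\rm loc}}{2\sqrt\delta}\ge c_D\sqrt\delta\,\zeta_{\rm loc}.$$

*Global term.* Take $a_i=c_1\zeta\cos(2\pi i_1/N)$, where $i_1$ is the first coordinate of $i$. Neighbors differ by at most $2\pi c_1\zeta k/N$. By (7) and $p\zeta^2\le\zeta_{\rm loc}^2$, condition (11) holds for a small absolute constant $c_1$.

Let $\mathcal B$ consist of the points of $\mathcal B_0$ with $0\le i_1\le N/6$. These make up at least a sixth of $\mathcal B_0$, and each has $a_i\ge c_1\zeta/2$. Since $\bar a=0$, we get $|\bar a_{\mathcal H}|\ge\beta c_1\zeta/12\ge c_D\delta\zeta$.

All minimizers above have absolute value at most $\zeta$, so $\Delta_0=\zeta^2$ is valid. The larger of the two bounds proves the theorem. $\square$

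### B.2. Proof of Theorem 4

**What the attackers can force.** Let $\mathcal H_i$ be the set of honest clients among $i-k,\dots,i+k$. It has size $h=2k+1-b$. Suppose that the $b$ Byzantine neighbors of an honest client $i$ all send it the same value.

As that value runs over $\mathbb R$, the trimmed mean moves continuously from the mean of the $h-b$ smallest honest values to the mean of the $h-b$ largest. This interval contains every weighted average of the honest values whose weights are at most $1/(h-b)$. The attackers can therefore force any such average, at every client and in every round.

**The attack.** Let $c_j=\cos(2\pi j/n)$, $\epsilon=\min\{1/2,\ n/(8\pi k\ell)\}$ and $\varphi_j=1+\epsilon c_j$. Define a stochastic matrix $\mathbf W'$ on $\mathcal H$ by

$$w'_{ij}=\varphi_j\Big/\sum_{l\in\mathcal H_i}\varphi_l\qquad(j\in\mathcal H_i).$$

Within one neighborhood, the values of $\varphi$ differ by a factor of at most $1+8\pi\epsilon k/n\le1+1/\ell\le h/(h-b)$. So $w'_{ij}\le1/(h-b)$, and the attackers can make every aggregation equal to multiplication by $\mathbf W'$.

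By induction on the operations, the vector of honest outputs is then $x=P(\mathbf W')a$. The polynomial $P$ does not depend on $a$.

**The stationary distribution.** The matrix $\mathbf W'$ is reversible with respect to the probability vector $\pi_i\propto\varphi_i\sum_{j\in\mathcal H_i}\varphi_j$. Consider the $hn_h$ pairs $(i,j)$ with $i\in\mathcal H$ and $j\in\mathcal H_i$. This set is invariant under a common shift by $\ell$.

Since $n/\ell\ge4$, averaging over these shifts sends $c_i$, $c_j$ and $c_i^2c_j$ to $0$. It sends $c_i^2$ to $1/2$, and $c_ic_j$ to $\frac12\cos(2\pi(i-j)/n)\in[0,1/2]$. Summing over the pairs,

$$hn_h\le\sum\varphi_i\varphi_j\le\tfrac98hn_h,\qquad\sum\varphi_i\varphi_jc_i\ge\tfrac\epsilon2hn_h.$$

It follows that $\sum_i\pi_ic_i\ge4\epsilon/9$ and $\pi_i\le9/(4n_h)$.

**Conclusion.** If $|P(1)|<1/2$, take $a_i=\zeta$ for all $i$. Every client outputs $P(1)\zeta$ and has error at least $\zeta^2/4$.

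Otherwise take $a_i=\zeta c_i$. Then $\bar a_{\mathcal H}=0$, and Assumption 4 holds with $\zeta_{\rm loc}^2=(2\pi k/n)^2\zeta^2\le Cp\zeta^2$. Stationarity gives $\pi^\top x=P(1)\,\pi^\top a$, so

$$\frac1{n_h}\sum_{i\in\mathcal H}x_i^2\ge\frac49\sum_i\pi_ix_i^2\ge\frac49(\pi^\top x)^2\ge\frac49\Big(\frac{2\epsilon\zeta}9\Big)^2.$$

Finally, $\delta=\Theta(1/\ell)$ and $p=\Theta(k^2/n^2)$, so $\epsilon^2\ge c\min\{1,\delta^2/p\}$. $\square$
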